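# HOW MANY SUBJECTS CAN REPLACE SMOOTHNESS IN DYNAMIC MODEL SELECTION FOR NETWORK DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xue, Shu and Qu (2020) recover the time interval on which an edge of a partial correlation network is absent, assuming that the whole network changes smoothly. We determine how far smoothness can be weakened when $n$ subjects are observed independently at $m$ common, equally spaced times. We assume a fixed number of nodes, bounded eigenvalues and fourth moments, and a partial correlation that grows at least linearly away from a null interval of length bounded below. Let $\kappa$ be the maximum number of disjoint indirect paths that the model allows between the two nodes. If the concentration matrix is Hölder of order $\beta\in[0,1]$, the minimax error for the null interval is of order $(nm)^{-1/3}+m^{-1}+m^{-(n+1)\beta}1\{n\le\kappa\}$. Thus $\kappa+1$ subjects make smoothness unnecessary, while with fewer subjects and no smoothness there is no uniformly consistent estimator. For Gaussian data the loss from having too few subjects is at most logarithmic. We find its exact order for one subject on every graph, and for any $n\le\kappa$ on the unrestricted graph. For one Gaussian subject on the unrestricted graph, uniform consistency without smoothness fails once the number of nodes exceeds a constant multiple of $\log m$.

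*Key words and phrases:* Dynamic network; Menger's theorem; Minimax lower bound; Model selection consistency; Partial correlation.

## 1. Introduction

In brain imaging and other repeated-measurement studies, one often wants to know when a direct association between two variables disappears and when it returns. Xue, Shu and Qu (2020) address this question with a spline estimator of the partial correlations, penalized over overlapping local groups of coefficients. Their Theorem 3 states that the null region of each edge is recovered consistently. It gives no rate, and it requires every partial correlation in the network to be continuously differentiable. Other approaches also restrict the temporal behavior of the whole network, through smoothness (Zhou et al. 2010; Lu et al. 2018) or piecewise constancy (Kolar and Xing 2012).

Smoothness allows neighboring time points to serve as replicates. When several subjects are measured at the same times, as in the fMRI application of Xue et al. (2020), true replicates are already available. We ask how much smoothness a given number of subjects can replace.

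We answer this up to constants for a common, equally spaced design under moment conditions. A network with Hölder exponent $\beta\le1$ contributes an error of order $m^{-(n+1)\beta}$. This error disappears entirely when $n$ exceeds $\kappa$, the number of disjoint indirect paths between the two nodes. The main step is a lower bound construction. Using $n$ such paths, we build networks that have the edge and networks that lack it, whose mixtures give exactly the same distribution for $n$ subjects. We then show that Gaussianity changes the answer, and we give matching bounds in two Gaussian settings.

Several ingredients have precedents. The cube-root rate for the point where a regression function leaves its baseline appears in Mallik et al. (2013), and discretization terms for common designs appear in Cai and Yuan (2011). The closest analogue of our third term is due to Wang et al. (2008). They show by moment matching that a $\beta$-Hölder mean contributes an error $m^{-2\beta}$ to variance function estimation, which corresponds to $n=1$ here. Our bias correction is related to higher-order influence functions and orthogonal moments (Robins et al. 2008; Mackey et al. 2018; Bonhomme et al. 2026).

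Halmos (1946) relates the degree of a functional to the sample size needed for unbiased estimation, and Sullivant et al. (2010) relate vanishing covariance minors to graph separation. These results suggest that $\kappa+1$ subjects suffice, but they do not exclude consistent biased procedures with fewer. Maximum likelihood thresholds (Bernstein et al. 2024) concern the existence of one particular estimator. To our knowledge, the lower bounds for general $n$, their cutoff at $\kappa$, and the Gaussian rates below are new.

The paper is organized as follows. Section 2 describes the model and Section 3 the estimators. Section 4 states the results, Section 5 gives examples, and Section 6 discusses limitations. All proofs are in the Supplementary Materials at the end.

## 2. Time-varying networks

Let $\mathbf y(t)=(y_1(t),\dots,y_p(t))'$, $t\in[0,1]$, have mean zero, covariance $\Sigma(t)$ and concentration matrix $\Omega(t)=\Sigma(t)^{-1}$. We observe copies $\mathbf y^k(u/m)$ for subjects $k=1,\dots,n$ and $u=1,\dots,m$. The edge of interest is $\{1,2\}$. Its partial correlation and null region are
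$$\rho(t)=-\frac{\Omega_{12}(t)}{\sqrt{\Omega_{11}(t)\Omega_{22}(t)}},\qquad E=\{t:\rho(t)=0\}.$$

A known graph $G$ on $\{1,\dots,p\}$, not containing $\{1,2\}$, lists the other off-diagonal entries of $\Omega(t)$ that may be nonzero. It could come from prior screening. We call $G$ *unrestricted* if it contains every pair except $\{1,2\}$, which is the setting of Xue et al. (2020).

Let $\kappa$ be the maximum number of paths from 1 to 2 in $G$ with disjoint interiors. By Menger's theorem, some set $\mathcal S$ of $\kappa$ other nodes meets every such path. For the unrestricted graph, $\kappa=p-2$.

Let $\widetilde\Omega$ be the concentration matrix of $(y_1,y_2,\mathbf y_{\mathcal S})$. It is the Schur complement in $\Omega$ of the block of remaining nodes. That block is block diagonal along the connected components of those nodes, and no component is adjacent to both 1 and 2. Hence
$$\widetilde\Omega_{12}=\Omega_{12},\qquad \widetilde\Omega_{ii}\le\Omega_{ii}\quad(i=1,2).\tag{2.1}$$

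Let $M(t)$ be the cross-covariance matrix of $(y_1,\mathbf y_{\mathcal S})$ and $(y_2,\mathbf y_{\mathcal S})$. Its determinant is $\det\Sigma_{\mathcal{SS}}$ times the partial covariance of $y_1$ and $y_2$ given $\mathbf y_{\mathcal S}$. Therefore
$$\det M(t)=a(t)\rho(t),\qquad a(t)=\frac{\det\Sigma_{\mathcal{SS}}\,\sqrt{\Omega_{11}\Omega_{22}}}{\widetilde\Omega_{11}\widetilde\Omega_{22}-\widetilde\Omega_{12}^2}>0.\tag{2.2}$$

## 3. Implementations

### 3.1 Algorithms

We first compute scores whose means are approximately positive multiples of $\rho$, and then fit an interval to them.

Put $d=\kappa+1$ and $n_0=\min(n,d)$. Let $\widehat M^k(t)$ be the outer product of $(y_1^k,\mathbf y^k_{\mathcal S})$ and $(y_2^k,\mathbf y^k_{\mathcal S})$ at time $t$. Cut the design into runs of $d+1$ consecutive times. In a run, call the last time $\tau_0$ and the others $\tau_1,\dots,\tau_d$.

For each $I\subset\{1,\dots,d\}$ with $|I|\le n_0$, assign distinct subjects $k(i)\le n_0$ to the indices $i\in I$. Define a $d\times d$ matrix $N_I$ whose $i$th row is the $i$th row of $\widehat M^{k(i)}(\tau_0)-\widehat M^1(\tau_i)$ if $i\in I$, and of $\widehat M^1(\tau_i)$ otherwise. The score at $\tau_0$ is
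$$\psi=\sum_{|I|\le n_0}\det N_I,\tag{3.1}$$
averaged over $\lfloor n/n_0\rfloor$ disjoint groups of subjects. These scores lie on a grid of mesh $\Delta=(d+1)/m$.

For Gaussian data with $n\le\kappa$ we use another score, with mesh $\Delta=1/m$. Let $X$ be the $n\times p$ data matrix at one time, let $x_i$ be its columns, and let $Z$ consist of the columns in $\mathcal S$. Take a function $H$ on $\mathbb R^\kappa$ whose Fourier transform is smooth, even, $[0,1]$-valued, equal to one on the unit ball and zero outside the ball of radius two. With $H_h(z)=h^{-\kappa}H(z/h)$, set
$$\psi=(2\pi\Lambda)^{\kappa/2}\int\operatorname{sgn}\{(v'x_1)(v'x_2)\}\,H_h(Z'v)\,dv.\tag{3.2}$$
Here $dv$ is the uniform distribution on the unit sphere of $\mathbb R^n$, and $\Lambda$ is the eigenvalue bound of Section 4. The score uses combinations of subjects for which the separating variables nearly vanish. Graham and Powell (2012) use nearly singular designs in a similar way for panel data.

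**Algorithm 1** (Estimating the null region)

*Input:* Scores $\psi_u$ at times $u\Delta$, and a positive multiple $r$ of $\Delta$.

1. Average the scores in each block $((j-1)r,jr]\subset[0,1]$.
2. Flag a block if its average exceeds $5r$ in absolute value.
3. Choose a set of consecutive blocks that minimizes the number of flagged blocks inside it plus the number of unflagged blocks outside it.

*Output:* The union $\widehat E$ of the chosen blocks.

### 3.2 Tuning parameters

Let $V$ and $b$ be the bounds on the variance and bias of the scores given in Sections S1 and S3. We take $r$ to be the smallest positive multiple of $\Delta$ that is at least $\max\{(V\Delta)^{1/3},b\}$. In (3.2) we take $h^{-2}=8\Lambda\log m$.

## 4. Asymptotic theory

Fix constants $L\ge\Lambda\ge2$, $M_4\ge3\Lambda^2$ and $0<c_0\le1/20$. We impose the following conditions.

**A1:** The $nm$ observed vectors are independent, and those observed at time $t$ have the law of $\mathbf y(t)$.

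**A2:** For every $t$, the eigenvalues of $\Omega(t)$ lie in $[1/\Lambda,\Lambda]$, its off-diagonal support lies in $G\cup\{\{1,2\}\}$, and $\max_i\mathbb E\,y_i(t)^4\le M_4$.

**A3:** The set $E$ is a closed interval of length at least $1/4$. The function $\rho$ has constant sign on each side of $E$, and $|\rho(t)|\ge c_0\operatorname{dist}(t,E)$.

**A4:** For a given $\beta\in[0,1]$, $\|\Omega(t)-\Omega(t')\|\le L|t-t'|^\beta$ in operator norm.

Conditions A2 and A3 are uniform counterparts of Conditions C3 and C6 of Xue et al. (2020). Condition A4 takes the place of their differentiability and pilot-estimation conditions, C5 and C2. For $\beta=0$ it follows from A2, so the network may vary arbitrarily. Our common design is the one in their update (3.5) and their application. Their theorems instead assume independently drawn times.

Define the minimax risk
$$R_\beta(n,m)=\inf_{\widehat E}\ \sup\ \mathbb E\,|\widehat E\,\triangle\,E|,$$
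where $|\cdot|$ is Lebesgue measure and the supremum is over all models satisfying A1–A4. Let $R^{\mathrm N}(n,m)$ be the same risk over Gaussian models with $\beta=0$.

**Theorem 1.** *Under Conditions A1–A4, for every graph $G$ and all $n\ge1$, $m\ge2$ and $\beta\in[0,1]$,*
$$R_\beta(n,m)\asymp(nm)^{-1/3}+m^{-1}+m^{-(n+1)\beta}\,1\{n\le\kappa\}.$$
*The implied constants depend only on $G,\Lambda,L,M_4,c_0$. Algorithm 1 with the scores (3.1) attains the upper bound. The lower bound holds even if $\rho$ is required to be 1-Lipschitz and each $\mathbf y(t)$ to be a mixture of at most two centered Gaussian laws.*

**Theorem 2.** *Fix $G$ and $1\le n\le\kappa$. For Gaussian data under Conditions A1–A3, as $m\to\infty$,*
$$R^{\mathrm N}(n,m)\le C\left\{\frac{(\log m)^{(\kappa-n+1)/2}}{m}\right\}^{1/3}.$$
*A lower bound of the same order holds if $n=1$. It also holds for every $n\le\kappa$ if nodes 1 and 2 have $\kappa$ pairwise adjacent common neighbors, as they do in the unrestricted graph.*

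**Theorem 3.** *Let $n=1$, let $G$ be unrestricted, and let $p$ depend on $m$. For Gaussian data under Conditions A1–A3, the following hold.*

*(a) For each $\epsilon>0$ there are $c,C>0$ such that $R^{\mathrm N}(1,m)\le Cm^{-1/3+\epsilon}$ whenever $3\le p\le c\log m$.*

*(b) There is $C>0$ such that $\liminf_{m\to\infty}R^{\mathrm N}(1,m)\ge1/400$ whenever $p\ge C\log m$.*

Theorem 1 shows that with $n\ge\kappa+1$ subjects, an arbitrarily varying network has the same minimax rate as a Lipschitz one. For fixed $n\le\kappa$, the rate $m^{-1/3}$ is attainable exactly when $\beta\ge1/\{3(n+1)\}$, and at $\beta=0$ the risk stays bounded away from zero. Theorem 2 shows that, for fixed $p$, this inconsistency requires non-Gaussian laws. Theorem 3 shows that for one subject, Gaussianity prevents it only up to logarithmic dimension.

The inclusion $E\subset\widehat E$ in Theorem 3 of Xue et al. (2020) can also be obtained. Widen our interval on both sides by the risk bound times any sequence tending to infinity. By Markov's inequality, the widened interval contains $E$ with probability tending to one whenever the risk bound tends to zero.

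## 5. Examples

The simplest obstruction has $p=3$ and $n=1$. Take unit variances, $\Sigma_{12}=\delta^2$ and $\Sigma_{13}=\Sigma_{23}=s$, with $\delta$ small. The partial covariance of $y_1$ and $y_2$ is $\delta^2-s^2$, so the two Gaussian laws with $s=\pm\delta$ both lack the edge. Their even mixture has $s=0$ and partial correlation $\delta^2$. One subject cannot distinguish this mixture from a network that switches at random between the two laws. Two subjects can, because they share the value of $s$. Lemma 2 below shows that each further disjoint path defeats one further subject.

Without smoothness, one subject suffices for an edge of a tree, two are needed for an edge of a cycle, and four suffice for an edge of a square lattice. An unrestricted network needs $p-1$ subjects. Synchronization matters too. If subjects are staggered over $nm$ distinct equally spaced times, the experiment is that of a single subject, and uniform consistency fails whenever $\kappa\ge1$ and $\beta=0$.

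The fMRI study of Xue et al. (2020) has $p=116$ and $n=78$, below the threshold of 115 subjects. At these dimensions some smoothness is necessary under moment conditions, but $\beta=1/237$ already gives the rate $m^{-1/3}$. This is a statement about $m\to\infty$, and our constants are not informative at their $m=74$.

## 6. Discussion

Under moment conditions and a common design, the number of disjoint indirect paths determines exactly when smoothness can be dropped. Below that number, each additional subject adds $\beta$ to the exponent of the error caused by temporal variation.

The results have several limitations. We assume independence over time, and our tuning uses the constants of the model. We do not treat smoothness beyond Lipschitz, which may allow faster endpoint estimation. For Gaussian data with $2\le n\le\kappa$, we have not determined the rate on general graphs, where the bound of Theorem 2 need not be sharp. Theorem 3 covers only one subject.

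## Supplementary Materials

Throughout, $c$ and $C$ are positive constants that may change from line to line.

### S1. Upper bound in Theorem 1

**Lemma 1.** *Assume A3. Let the scores $\psi_u$ be independent with variances at most $V$, and suppose that $|\mathbb E\psi_u-a_u\rho(u\Delta)|\le b$ with $a_u\ge a>0$. With $r$ as in Section 3.2,*
$$\mathbb E|\widehat E\triangle E|\le C\{(V\Delta)^{1/3}+\Delta+b\},$$
*where $C$ depends only on $ac_0$.*

*Proof.* It suffices to prove the bound $Cr$, and we may assume $r\le1/16$. Each block average has variance at most $V\Delta/r\le r^2$.

Let $\mathcal I$ be the set of blocks contained in $E$, so $|\mathcal I|\ge1/(8r)$. Call a block *wrong* if it is flagged and in $\mathcal I$, or unflagged and outside $\mathcal I$. The average over a block in $\mathcal I$ has mean at most $r$ in absolute value. For a block at distance at least $10r/(ac_0)$ from $E$, the mean is at least $9r$ in absolute value. By Chebyshev's inequality, all but a bounded number $l_0$ of blocks are wrong with probability at most $1/16$, independently.

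If the algorithm chooses $\mathcal I'$ and $|\mathcal I'\triangle\mathcal I|=l\geq1$, then at least half of these $l$ blocks are wrong. For a given $\mathcal I'$ this has probability at most $2^l16^{l_0-l/2}=16^{l_0}2^{-l}$.

There are at most $Cl^2$ such sets $\mathcal I'$. Indeed, if $\mathcal I'$ meets $\mathcal I$, its endpoints are within $l$ blocks of those of $\mathcal I$. Otherwise $l\ge1/(8r)$, and there are at most $1/r$ blocks in all. Summing over $l$ bounds the expected value of $l$ by a constant. The union of $\mathcal I$ differs from $E$ by measure at most $2r$, which completes the proof. ∎

The rows of $N_I$ are independent, and A2 bounds their second moments. Hence $\mathbb E\det N_I=\det\mathbb EN_I$, and the averaged score (3.1) has variance at most $V=C/n$.

Write row $i$ of $M(\tau_0)$ as row $i$ of $M(\tau_i)$ plus row $i$ of $M(\tau_0)-M(\tau_i)$, and expand the determinant by multilinearity. The terms with at most $n_0$ difference rows sum to $\mathbb E\psi$. If $n\ge d$ there are no other terms, so $b=0$.

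If $n\le\kappa$, each remaining term has at least $n+1$ difference rows. Each such row has norm at most $Cm^{-\beta}$, because $\|\Sigma(t)-\Sigma(t')\|\le\Lambda^2\|\Omega(t)-\Omega(t')\|$. So we may take $b=Cm^{-(n+1)\beta}$.

In (2.2), $a(t)\ge\Lambda^{-\kappa-3}$. Lemma 1 now gives the upper bound. ∎

### S2. Lower bound in Theorem 1

For $0<r\le1/8$, put $e=\lceil m/2\rceil/m$ and define
$$E_1=[1/4,e],\qquad E_0=[1/4,e+r],$$
$$\rho_1(t)=2c_0\operatorname{dist}(t,E_1),\qquad\rho_0(t)=\min\{\rho_1(t),\,4c_0\operatorname{dist}(t,E_0)\}.$$
Each $\rho_j$ takes values in $[0,1/20]$, is $(1/5)$-Lipschitz, vanishes on $E_j$, and is at least $2c_0\operatorname{dist}(t,E_j)$. The two functions agree outside the window $(e,e+2r)$. In the window, $0\le\rho_0\le\rho_1\le r$, and there are at most $2mr$ design points.

Suppose that two priors are supported on admissible models with null regions $E_0$ and $E_1$. Let $\mathrm{TV}$ be the total variation distance between the resulting laws of the data. Since $|\widehat E\triangle E_0|+|\widehat E\triangle E_1|\ge r$, Le Cam's argument bounds the minimax risk below by
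$$(r/2)(1-\mathrm{TV}).\tag{S.1}$$

Let $J$ be the matrix with ones at $(1,2)$ and $(2,1)$ and zeros elsewhere. The Gaussian models $\Omega(t)=I-\rho_j(t)J$ are admissible, and their Kullback–Leibler divergence is at most $Cnmr^3$. Taking $r=c(nm)^{-1/3}$ gives the first term of the theorem. Taking $r=1/(8m)$ leaves no design point in the window and gives the second. The third comes from the next lemma.

**Lemma 2.** *Let $1\le n\le\kappa$. There are $c_1,C>0$ such that for every $\delta\in(0,1]$ there are laws $P_s$, $|s|\le1$, with concentration matrices $\Omega_s$, that have the following properties.*

*(i) Each $P_s$ is a mixture of two centered Gaussian laws and satisfies A2. The eigenvalues of $\Omega_s$ lie in $[2/3,3/2]$, and $\|\Omega_s-\Omega_{s'}\|\le C|s-s'|$.*

*(ii) For every $|\epsilon|\le c_1\delta^{n+1}$ there is a probability measure $\mu_\epsilon$ on $[-\delta,\delta]$ on whose support $P_s$ has partial correlation exactly $\epsilon$.*

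*(iii) The law $\int P_s^{\otimes n}\,\mu_\epsilon(ds)$ does not depend on $\epsilon$.*

*Proof.* We construct a line segment of covariance matrices that respects $G$ and along which the partial correlation changes sign $n+1$ times.

*Step 1: the segment.* Choose $n$ paths from 1 to 2 with disjoint interiors. Let $z_j$ list the interior variables of path $j$ in order. Let $K_j$ be the tridiagonal matrix of the same size with diagonal entries 1 and adjacent entries $1/10$. The corner entry $k_j=(K_j^{-1})_{\mathrm{first},\mathrm{last}}$ is nonzero, since the corresponding cofactor is a signed power of $1/10$.

For small $\gamma\in\mathbb R^{n+2}$, choose $\alpha_j,\bar\alpha_j$ of equal absolute value with $\alpha_j\bar\alpha_jk_j=\gamma_j$, for $j\le n$. With $\mathbf e$ denoting coordinate vectors, put
$$v_j=\alpha_jy_1\mathbf e_{\mathrm{first}}+\bar\alpha_jy_2\mathbf e_{\mathrm{last}}\quad(j\le n),\qquad\ell_j(s)=1+\frac{js}{10(n+2)}\quad(j\le n+2).$$
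Define $\Omega_s$ by
$$\mathbf y'\Omega_s\mathbf y=\sum_{j=1}^n\frac{(z_j+K_j^{-1}v_j)'K_j(z_j+K_j^{-1}v_j)}{\ell_j(s)}+\frac{(y_1+\gamma_{n+1}y_2)^2}{\ell_{n+1}(s)}+\frac{(\gamma_{n+2}y_1+y_2)^2}{\ell_{n+2}(s)}+\sum_iy_i^2,$$
where the last sum is over nodes on none of the paths.

The $j$th numerator equals $z_j'K_jz_j+2z_j'v_j+v_j'K_j^{-1}v_j$. So the off-diagonal entries of $\Omega_s$ lie on the path edges and on $\{1,2\}$, and
$$(\Omega_s)_{12}=\sum_{j=1}^{n+2}\gamma_j/\ell_j(s).$$
After an invertible change of variables that does not involve $s$, the form is block diagonal. Each block is constant, or is a constant matrix divided by an affine function of $s$. Hence $\Omega_s^{-1}$ is affine in $s$.

*Step 2: the zeros.* Fix distinct $\xi_0,\dots,\xi_n\in(-1,1)$. By partial fractions, for any $\eta>0$ we can choose $\gamma$ so that
$$(\Omega_s)_{12}=-\eta\,\frac{\prod_{i=0}^n(s-\delta\xi_i)}{\prod_{j=1}^{n+2}\ell_j(s)},$$
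with $\max_j|\gamma_j|\le C\eta$ uniformly in $\delta$. At $\gamma=0$ the eigenvalues of $\Omega_s$ lie in $[0.8/1.1,\,1.2/0.9]$. A small fixed $\eta$ therefore gives the matrix bounds in (i). Set
$$P_s=\tfrac{1-s}2N(0,\Omega_{-1}^{-1})+\tfrac{1+s}2N(0,\Omega_1^{-1}).$$
By Step 1 its covariance is $\Omega_s^{-1}$. Its fourth moments are at most $27/4$, so (i) holds.

*Step 3: the mixing measures.* The partial correlation of $P_{\delta x}$ is $\delta^{n+1}f_\delta(x)\prod_i(x-\xi_i)$, where $f_\delta$ is continuous and at least $c>0$, uniformly in $\delta$.

Choose small disjoint intervals in $(-1,1)$ centered at the $\xi_i$. If they are small enough, any points $\xi_i^*$, one in each interval, carry positive weights that reproduce the moments of orders $0,\dots,n$ of the uniform distribution on $\{\xi_i\}$. This follows from the continuity of the solution of the Vandermonde system.

The product $\prod_i(x-\xi_i)$ changes sign across each interval. So for $|\epsilon|\le c_1\delta^{n+1}$, the intermediate value theorem gives points $\xi_i^*$ at which the partial correlation equals $\epsilon$. Let $\mu_\epsilon$ put the corresponding weights on the points $\delta\xi_i^*$. This proves (ii).

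Finally, $P_s^{\otimes n}$ is a polynomial of degree at most $n$ in $s$, and the first $n$ moments of $\mu_\epsilon$ do not depend on $\epsilon$. This proves (iii). ∎

Take $\delta=cm^{-\beta}$ with $c$ small, and $r=\min(1/8,c_1\delta^{n+1})$. Under hypothesis $j$, draw $s_u$ independently from $\mu_{\rho_j(u/m)}$ at the design points in the window. For the other $u\in\{0,\dots,m\}$, put $s_u=\delta\xi_0$.

Interpolate the matrices $\Omega_{s_u}$ linearly in time, and then replace the $(1,2)$ and $(2,1)$ entries by $-\rho_j(t)\sqrt{\Omega_{11}(t)\Omega_{22}(t)}$. The replacement changes nothing at design points in the window. Elsewhere, the old and new entries both lie in $[-3/40,0]$, so the eigenvalues stay in $[1/2,2]$. Use the law $P_{s_u}$ at design points in the window and $N(0,\Omega(t)^{-1})$ at all other times.

Every realization has partial correlation $\rho_j$ and satisfies
$$\|\Omega(t)-\Omega(t')\|\le C\delta\min(1,m|t-t'|)+0.3|t-t'|\le L|t-t'|^\beta.$$
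It is therefore admissible. By Lemma 2(iii), the two priors give the same law of the data. Now (S.1) gives the lower bound $r/2\ge cm^{-(n+1)\beta}$. ∎

### S3. Upper bounds in Theorems 2 and 3

For a unit vector $v$, the vector $X'v$ has law $N(0,\Sigma)$. Let $f$ be the density of $(y_1,y_2,\mathbf y_{\mathcal S})$ and put
$$g(z)=\int\operatorname{sgn}(y_1y_2)f(y_1,y_2,z)\,dy_1dy_2.$$
The score (3.2) has mean $(2\pi\Lambda)^{\kappa/2}\int gH_h$.

By the arcsine formula for a bivariate normal law, $g(0)=f_{\mathcal S}(0)(2/\pi)\arcsin\widetilde\rho$. Here $f_{\mathcal S}(0)\ge(2\pi\Lambda)^{-\kappa/2}$ is the density of $\mathbf y_{\mathcal S}$ at zero, and $\widetilde\rho$ is the partial correlation given $\mathbf y_{\mathcal S}$. By (2.1), $(2\pi\Lambda)^{\kappa/2}g(0)=a_u\rho$ with $a_u\ge2/\pi$.

Conditioning on $(y_1,y_2)$ shows that the Fourier transform of $g$ is bounded by $e^{-\|\xi\|^2/(2\Lambda)}$. By Fourier inversion, the bias is at most
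$$(2\pi\Lambda)^{\kappa/2}(2\pi)^{-\kappa}\int_{\|\xi\|>1/h}e^{-\|\xi\|^2/(2\Lambda)}d\xi\le(2\Lambda^2)^{\kappa/2}m^{-2}=:b.$$

For $n=1$, use Plancherel's identity, the bound $f_{\mathcal S}\le(\Lambda/2\pi)^{\kappa/2}$, and the fact that a ball of radius $R$ in $\mathbb R^\kappa$ has volume at most $(CR^2/\kappa)^{\kappa/2}$. They give
$$\mathbb E\psi^2\le V=(C\log m/\kappa)^{\kappa/2},$$
with $C$ depending only on $\Lambda$. Lemma 1 gives the upper bound of Theorem 2 for $n=1$. If $\kappa\le c\log m$ with $c$ small, then $V\le m^{3\epsilon}$ and $b\le1/m$. This proves Theorem 3(a).

For $2\le n\le\kappa$, let $v,\bar v$ be unit vectors at angle $\alpha$. Given $Z'v$, the vector $Z'\bar v$ is Gaussian with covariance $\sin^2\alpha\,\Sigma_{\mathcal{SS}}$. Since $H$ is bounded and integrable,
$$\mathbb E|H_h(Z'v)H_h(Z'\bar v)|\le C\min(h^{-\kappa},\sin^{-\kappa}\alpha).$$
Integrating against $\sin^{n-2}\alpha\,d\alpha$ gives $V=Ch^{-(\kappa-n+1)}$. Lemma 1 completes the proof. ∎

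### S4. Lower bounds in Theorem 2

We use polynomial approximation to build close mixtures, in the spirit of Lepski et al. (1999). Related logarithmic factors occur for normal location mixtures (Kim 2014).

Let $X$ be a standard Gaussian $n\times p$ matrix with density $\phi$ and Frobenius norm $\|X\|$. Put $T=x_1'x_2$. Let $w=w(X)$ list $\|x_i\|^2$ for all nodes and $\|x_i-x_j\|^2$ for all edges of $G$. Inner products along edges of $G$ are linear in $w$, and each coordinate of $w$ lies in $[0,2\|X\|^2]$. Write $\tau=(\kappa-n+1)/2$.

**Lemma 3.** *In either lower bound case of Theorem 2, there are $C,A_1>1$ such that for each integer $k\ge1$ there is a finite sum $Q=\sum_lq_l\exp(-\eta_l'w)$ with*
$$\eta_l\ge0,\qquad\|\eta_l\|_1\le1/100,\qquad\sum_l|q_l|\le A_1^k,\qquad\mathbb E(T-Q)^2\le Ck^{-\tau}.$$

*Proof. Step 1: a polynomial.* Call the sum of the absolute coefficients of a polynomial its norm. This norm is submultiplicative. With $\mathsf T_k$ the Chebyshev polynomial, let
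$$K(x)=\left\{\frac{1-\mathsf T_k(1-2x)}{2k^2x}\right\}^p,\qquad\bar K(x)=\frac{1-K(x)}x.$$
Both are polynomials of degree at most $pk$ and norm at most $6^{pk}$. Since $K(\sin^2\vartheta)=\{\sin k\vartheta/(k\sin\vartheta)\}^{2p}$, we have $0\le K(x)\le\min\{1,(k^2x)^{-p}\}$ on $[0,1]$.

We claim that there are $A>1$ and polynomials $P_k$ of norm at most $A^k$ such that, for each $B\ge1$,
$$\mathbb E\big[\{T-Bk\,P_k(w/(Bk))\}^2;\ \|X\|^2\le Bk/8\big]\le C_Bk^{-\tau}.\tag{S.2}$$
We use the following consequence of integration by parts. If a positive variable $\lambda$ satisfies $\Pr(\lambda\le x)\le Cx^\sigma$ with $0<\sigma<p$, then
$$\mathbb E\min\{1,(B/(k\lambda))^p\}\le C_Bk^{-\sigma}.\tag{S.3}$$

First suppose that there are $\kappa$ pairwise adjacent common neighbors, and let $Z$ consist of their columns. Take
$$P_k(w)=x_1'Z\bar K(Z'Z)Z'x_2=x_1'\{I-K(ZZ')\}x_2.$$
The first expression is a polynomial in $w$ of norm at most $A^k$. The error in (S.2) is $x_1'K(ZZ'/(Bk))x_2$. Each diagonal entry of $(ZZ')^{-1}$ is the reciprocal of a $\chi^2_{\kappa-n+1}$ variable. Bounding the largest eigenvalue of this inverse by its trace gives $\Pr\{\lambda_{\min}(ZZ')\le x\}\le Cx^\tau$. Since $Z$ is independent of $(x_1,x_2)$, (S.3) gives (S.2).

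Next suppose that $n=1$. Take $\kappa$ paths from 1 to 2 with disjoint interiors $\Pi_j$, and put $U_j=\prod_{i\in\Pi_j}\{1-K(x_i^2)\}$. The product of $x_ix_l$ over the edges $\{i,l\}$ of path $j$ is $x_1x_2\prod_{i\in\Pi_j}x_i^2$. Multiplying it by $\prod_{i\in\Pi_j}\bar K(x_i^2)$ shows that $x_1x_2U_j$ is a polynomial in $w$. So is
$$P_k(w)=\sum_jx_1x_2U_j\prod_{l<j}(1-U_l)=x_1x_2\Big\{1-\prod_j(1-U_j)\Big\},$$
and its norm is at most $A^k$. On the event in (S.2), the squared error is at most
$$x_1^2x_2^2\prod_{j=1}^\kappa\ \sum_{i\in\Pi_j}\min\{1,(B/(kx_i^2))^p\}.$$
The factors are independent. Applying (S.3) with $\sigma=1/2$ gives (S.2).

*Step 2: an exponential sum.* Let $F(v)=P_k(-\log(1-v))$, with the logarithm taken coordinatewise. On the complex polydisc of radius $1/2$, $F$ is analytic and bounded by $A^k$. By Cauchy's estimates, its homogeneous part of degree $j$ satisfies $|F_j(v)|\le A^k(2\|v\|_\infty)^j$, and each coefficient of $F_j$ is at most $A^k2^j$ in absolute value. Put
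$$\nu=\lfloor Bk/100\rfloor,\qquad Q=Bk\sum_{j\le\nu}F_j\big(1-\exp\{-w/(Bk)\}\big).$$
Expanding gives an exponential sum whose exponents satisfy $\eta_l\ge0$ and $\|\eta_l\|_1\le1/100$. Its coefficients have absolute sum at most $BkA^k4^\nu(\nu+1)^{\dim w}$.

If $\|X\|^2\le Bk/8$, the argument of $F_j$ has sup norm at most $1/4$. Then $Q$ is within $BkA^k2^{-\nu}$ of $Bk\,P_k(w/(Bk))$.

The complementary event has probability at most $2^{np/2}\exp(-Bk/32)$, and $|Q|\le BkA^k2^{\nu+1}$ everywhere. The contribution of $T^2$ on this event is exponentially small by the Cauchy–Schwarz inequality. Because $(\log4)/100<1/32$, a large fixed $B$ makes all these errors exponentially small in $k$ in mean square. Together with (S.2), this proves the lemma. ∎

Write $Q=Q_+-Q_-$ according to the signs of the $q_l$, so that $0\le Q_\pm\le A_1^k$. At a design point $t$ in the window of Section S2, put $\epsilon=\rho_1(t)-\rho_0(t)\in[0,r]$ and
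$$g_0=\phi\exp\{\rho_0(t)T\}(1+\epsilon Q_+),\qquad g_1=\phi\exp\{\rho_1(t)T\}(1+\epsilon Q_-).$$

After normalization, $g_j$ is a finite mixture of $n$-fold products of Gaussian laws with concentration matrices $I-\rho_j(t)J+\Xi$. Here $\Xi$ is positive semidefinite, has off-diagonal support in $G$, and satisfies $\|\Xi\|\le1/25$. Each component has partial correlation between $\rho_j(t)/2$ and $\rho_j(t)$. Draw a component independently at each design point in the window, and use $I-\rho_j(t)J$ at all other times. Every realization is an admissible Gaussian model with null region $E_j$.

We have
$$\frac{g_1-g_0}{\phi\exp\{\rho_0(t)T\}}=\epsilon(T-Q)+\{\exp(\epsilon T)-1-\epsilon T\}+\epsilon Q_-\{\exp(\epsilon T)-1\}.$$
Also $g_0\ge\phi\exp\{\rho_0(t)T\}$, and for small $r$,
$$\mathbb E\big[|\exp\{\rho_0(t)T\}-1|(T-Q)^2\big]\le CrA_1^{2k}.$$
It follows that
$$\int(\sqrt{g_1}-\sqrt{g_0})^2\le\int\frac{(g_1-g_0)^2}{g_0}\le Cr^2(k^{-\tau}+rA_1^{2k}).$$
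Since $\int g_0\ge1$, normalizing both functions increases the left side by a factor of at most four.

Take $k=\lfloor\log m/(10\log A_1)\rfloor$ and $r=c(k^\tau/m)^{1/3}$, so that $rA_1^{2k}=o(k^{-\tau})$. Squared Hellinger distance is subadditive over products. For the full data it is therefore at most $Cmr^3k^{-\tau}=Cc^3$. For small $c$, (S.1) gives the lower bound. ∎

### S5. Proof of Theorem 3(b)

Here $\kappa=p-2$. Put $a=\lfloor\kappa/20\rfloor$. Given $v\ge0$ and $j\in\{1,\dots,a\}$, draw independently
$$(D_0,D_1,D_2)\sim\mathrm{Dirichlet}(\kappa/2-a,\ j,\ a-j),\qquad g\sim N(0,I_\kappa),$$
with $D_2=0$ if $j=a$. Using independent standard Gaussian variables $\xi\in\mathbb R^\kappa$ and $\varepsilon_1,\varepsilon_2,\zeta\in\mathbb R$, set
$$\mathbf y_{\mathcal S}=\sqrt{D_0}\,\xi,\qquad y_i=\varepsilon_i+\sqrt v\,\zeta+\sqrt{\frac{D_1}{100\kappa}}\;g'\xi\quad(i=1,2).$$

Given $(D,g)$, this is a Gaussian network with partial correlation $v/(1+v)$. If $D_0\ge0.81$ and $\|g\|^2\le2\kappa$, the coefficient matrix of $(\varepsilon_1,\varepsilon_2,\xi)$ is within $0.2$ of the identity in operator norm. For $v\le1/2500$, Condition A2 then holds. Since $D_0$ is $\mathrm{Beta}(\kappa/2-a,a)$ with mean at least $0.9$, Chernoff bounds show that these two inequalities fail with probability at most $C\exp(-c\kappa)$.

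Now average over $(D,g)$. By the beta–gamma identity, $D_0\|\xi\|^2/2$ and $\Gamma_j=D_1\|\xi\|^2/2$ are independent gamma variables with shapes $\kappa/2-a$ and $j$. These two variables, the direction of $\xi$, and the standard normal variable $g'\xi/\|\xi\|$ are mutually independent. Thus $\mathbf y_{\mathcal S}$ is independent of $(y_1,y_2)$, and its law does not depend on $(v,j)$. The term common to $y_1$ and $y_2$ is centered Gaussian with random variance
$$v+\Gamma_j/(50\kappa).$$

Under hypothesis 0, take $(v,j)=(0,a)$. Under hypothesis 1, take $(v,j)=(1/2500,\ a-N)$, where $N$ is Poisson with mean $\kappa/50$. The two random variances are
$$\frac{\Gamma_a}{50\kappa}\qquad\text{and}\qquad\frac{\kappa/50+\Gamma_{a-N}}{50\kappa}.$$
Realize $\Gamma_a$ as the $a$th arrival time of a unit-rate Poisson process, and $N$ as the number of arrivals by time $\kappa/50$. This couples the two variances so that they are equal unless $N\ge a$, which has probability at most $C\exp(-c\kappa)$.

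On any of the exceptional events above, use $(D_0,D_1)=(1,0)$ instead. We obtain two mixtures of Gaussian laws satisfying A2, within total variation distance $C\exp(-c\kappa)$ of each other. Every component has partial correlation $0$ in the first mixture and $1/2501$ in the second.

Take $r=1/200$. At the design points in $(e,e+r]$, draw components independently from the mixture for the given hypothesis. At other times in that interval use $(D_0,D_1)=(1,0)$, and outside it use $\Omega(t)=I-\rho_1(t)J$. Since $1/2501\ge c_0r$, all realizations satisfy A3, with null regions $E_0$ and $E_1$ respectively.

The total variation distance between the laws of the data is at most $Cm\exp(-c\kappa)$. This tends to zero when $p$ is at least a large multiple of $\log m$, and (S.1) completes the proof. ∎
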